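\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tl}{\widetilde{\mathcal L}}

\title{A Short Proof for Observation-Free Attacks\\ on Online Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learning to rank (OLTR) algorithms learn from clicks, so users who coordinate their clicks can steer them. Chattopadhyay, Karamchandani and Moharir showed that their attack CascadeOFA, which manipulates only the first $O(\log T)$ rounds, makes CascadeUCB1 recommend a set of target items for $T-O(\log T)$ rounds with probability exceeding $1-K/T$. We give a simpler proof of this theorem for the same attack and the same parameters. It uses one inequality between examination counts and one concentration bound, and it treats each target separately. The same two tools apply to PBMOFA, the companion attack on PBM-UCB. We show by a counterexample that the guarantee stated for PBMOFA is false with the published length of its second phase. We prove that guarantee, with half the failure probability, once this length is changed by a factor that is bounded in $T$.
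\end{abstract}

\section{Introduction}

In \textit{Online Learning to Rank} (OLTR), a learner repeatedly shows $K$ of $L$ items and improves its list from the clicks it receives. Two standard descriptions of these clicks are the \textit{Cascade} model \cite{craswell} and the \textit{Position-based model} (PBM) \cite{chuklin}. The corresponding upper confidence bound (UCB) algorithms, CascadeUCB1 \cite{kveton} and PBM-UCB \cite{lagree}, have logarithmic regret when the feedback is honest.

An \textit{observation-free} adversary \cite{xu} alters the feedback without seeing what other users do. Chattopadhyay, Karamchandani and Moharir \cite{ckm} designed two such attacks on OLTR, CascadeOFA and PBMOFA. Each attack withholds all clicks for a while, then clicks only on its targets, and then stops. Their analysis has four lemmas per click model and follows the recommended list through the three phases. In the Cascade model, it establishes a round-robin schedule and then applies it in the positions left free by the targets already promoted.

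We show that the list need not be followed. Whenever a target is left out, some non-target is shown, and it is enough to count how often that can happen.

\subsection{Our Contributions}

Our main contribution is a short proof of the CascadeOFA guarantee of \cite{ckm} (Theorem~\ref{thm:cas}), with no change to the attack and with arbitrary tie-breaking. Three observations account for the simplification.
\begin{enumerate}
\item[--] An item without clicks cannot be sampled much more often than any other item, clicked or not (Lemma~\ref{lem:balance}). This inequality replaces the round-robin analysis.
\item[--] While a target is being promoted, each non-target can displace it at most twice. The positions of the other targets play no role, so no induction over targets is needed.
\item[--] To show that a target outranks an unclicked item, one may replace $\log t$ by $\log T$ in both indices. One concentration event then covers the whole run in either click model (Lemma~\ref{lem:lock}).
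\end{enumerate}
The last observation also closes a gap. Appendix~C.3 of \cite{ckm} assigns probability $1/T$ to a deviation of $\sqrt{n\log t}$ in $n$ samples. Hoeffding's inequality gives only $t^{-2}$, and the third phase starts at $t=\Theta(\log T)$.

We do not prove the PBMOFA guarantee of \cite{ckm} with its published parameters, because it is false in that form (Proposition~\ref{prop:counter}). With a corrected second phase, still of length $O(\log T)$, it follows from our two lemmas in a few lines (Theorem~\ref{thm:pbm}).

\subsection{Related Work}

Reward manipulation in stochastic bandits was studied in \cite{jun,liu}, and attacks on OLTR in \cite{zuo,wang}. More recently, Zeng et al.\ \cite{zeng} analyzed the trade-off between promoting a target and suppressing its competitors in offline attacks on bandits that play one arm per round.

The closest work is \cite{ckm}, which contains both attacks, both guarantees, and the only earlier analysis of them that we know. The three-phase design, and the use of the exploration bonus to absorb the noise of the last phase, come from Xu, Kumar and Abernethy \cite{xu}. The latter is a form of the usual optimism argument \cite{auer}. The inequality in Lemma~\ref{lem:balance} appears in \cite[Appendix~C.4]{ckm} for the first phase of PBMOFA. We add that it holds in both models and needs only one of the two items to be unclicked. No result of these papers is assumed below.

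\section{Setting}

There are $L$ items with attraction probabilities $w_a\in[0,1]$, and a horizon $T\ge2$. In round $t$ the learner recommends an ordered list $\mathcal L_t$ of $K\le L$ distinct items. Logarithms are natural. As in \cite{ckm}, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on every parameter except $T$.

\subsection{Click Feedback Models}

An examined item $a$ is clicked with probability $w_a$, independently of the past and of the other items. In the \textit{Cascade model}, the user examines the list from the top and stops at the first click. If there is no click, all $K$ items are examined. In the \textit{PBM}, position $i$ is examined independently with probability $p_i$, where $1\ge p_1\ge\dots\ge p_K>0$. We write $\lambda=p_1/p_K$. To treat the models together, we put $p_1=\dots=p_K=\lambda=1$ in the Cascade model.

\subsection{OLTR with Click Feedback}

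Let $f(\mathcal L)$ be the expected number of honest clicks on a list $\mathcal L$, and let $\mathcal L^*$ maximize $f$. The regret is
\[
R(T)=\mathbb E\sum_{t=1}^T\bigl(f(\mathcal L^*)-f(\mathcal L_t)\bigr).
\]
The learner runs CascadeUCB1 or PBM-UCB with exploration parameter $\alpha>1$. Both algorithms are specified in Appendix~\ref{app:alg}.

\subsection{Attacking OLTR Algorithms}

The adversary wants to promote a set of at most $K$ items, which it extends arbitrarily to a list $\tl$ of exactly $K$ items. We call all members of $\tl$ \textit{targets} and the other $L-K$ items \textit{non-targets}. The adversary replaces the clicks of certain rounds, and the learner reads the replacements as ordinary feedback.

Let $w_{\min}=\min_{a\in\tl}w_a$, and let $\Delta$ be the minimum of $f(\mathcal L^*)-f(\mathcal L)$ over the orderings $\mathcal L$ of $\tl$. The target list is \textit{suboptimal} if $\Delta>0$. As in \cite[Appendix~B.1]{ckm}, this condition is needed for linear regret and for nothing else.

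\section{Observation-Free Attack Strategies for OLTR}

We recall the two attacks of \cite{ckm}. Each has a parameter $\theta$ with $0<\theta<w_{\min}$, denoted $w_m$ there. The first two phases last $T_1$ and $T_2$ rounds, so $C=T_1+T_2$ rounds are manipulated.

\subsection{Attacking CascadeUCB1}

\subsubsection{CascadeOFA: Skeleton and Details}

Fix $0<\theta<\min\{1/K,w_{\min}\}$ and set
\begin{equation}\label{eq:caspar}
T_1=L\left\lceil\frac{\alpha\log T}{K\theta^2}\right\rceil,
\qquad
T_2=K\left\lceil\frac{\theta KT_1/L+L-K+1}{1-K\theta}\right\rceil .
\end{equation}

\noindent\textbf{Phase 1.} No item is clicked for $T_1$ rounds.

\noindent\textbf{Phase 2.} Each target in turn has a sub-phase of $T_2/K$ rounds. During its sub-phase it is clicked whenever it is recommended, and nothing else is clicked.

\noindent\textbf{Phase 3.} All remaining feedback is honest.

\subsubsection{Theoretical Analysis}

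\begin{theorem}[{\cite[Section~3.1.2]{ckm}}]\label{thm:cas}
CascadeOFA manipulates $O(\log T)$ rounds of CascadeUCB1. With probability exceeding $1-K/T$, every target is recommended in at least $T-O(\log T)$ rounds. If the target list is suboptimal, then $R(T)=\Omega(T)$.
\end{theorem}

The proof is in Appendix~\ref{app:cas}.

\subsection{Attacking PBM-UCB}

\subsubsection{PBMOFA: Skeleton and Details}

Fix $0<\theta<\min\{1/\lambda,w_{\min}\}$ and set
\begin{equation}\label{eq:pbmpar}
A=\frac{\alpha}{\theta^2p_K^2},
\qquad
T_1=\left\lceil\frac LK\bigl(\lambda^2A\log T+1\bigr)\right\rceil .
\end{equation}

\noindent\textbf{Phase 1.} No item is clicked for $T_1$ rounds.

\noindent\textbf{Phase 2.} For $T_2$ rounds, a target in position $i$ is clicked independently with probability $p_i$. Non-targets are not clicked.

\noindent\textbf{Phase 3.} All remaining feedback is honest.

\smallskip
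With $\eta=p_K-p_1\theta$ and $\rho=p_1\theta\bigl(KT_1/\log T-(L-1)A\bigr)$, the length prescribed in \cite{ckm} for Phase~2 is
\begin{equation}\label{eq:old}
T_2=\left\lceil\frac LK\bigl(\lambda^2\gamma\log T+1\bigr)\right\rceil,
\qquad
\gamma=\frac{2\rho\eta+1+\sqrt{4\rho\eta+1}}{2\eta^2}.
\end{equation}
We replace it by
\begin{equation}\label{eq:new}
T_2=\left\lceil\frac{L\lambda^3(T_1+1)}{1-\theta}\right\rceil .
\end{equation}

\subsubsection{Theoretical Analysis}

\begin{theorem}\label{thm:pbm}
PBMOFA with $T_2$ given by \eqref{eq:new} manipulates $O(\log T)$ rounds of PBM-UCB. With probability exceeding $1-K/T$, every target is recommended in at least $T-O(\log T)$ rounds. If the target list is suboptimal, then $R(T)=\Omega(T)$.
\end{theorem}

The proof is in Appendix~\ref{app:pbm}. Section~3.2.2 of \cite{ckm} asserts the same conclusion for \eqref{eq:old}, with probability exceeding $1-2K/T$. The obstruction is that showing an item in a rarely examined position can \textit{increase} its exploration bonus. An unclicked non-target can therefore hold that position throughout a short second phase.

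\begin{proposition}\label{prop:counter}
Let $L=3$, $K=2$, $(p_1,p_2)=(1,1/100)$ and $0<\theta\le10^{-8}$, and let ties be broken by a fixed order of the items. There are attraction probabilities, a pair of targets with $w_{\min}>\theta$, and a constant $\kappa>0$ with the following property. For infinitely many $T$, under PBMOFA with $T_2$ given by \eqref{eq:old}, with probability at least $\kappa$ one of the targets is never recommended after Phase~1.
\end{proposition}

The proof is in Appendix~\ref{app:counter}, and neither theorem depends on it. The constants are chosen for easy checking. The proposition says nothing about the instance used in the experiments of \cite{ckm}.

\section{Conclusions}

The guarantee for CascadeOFA follows from a comparison of counts, a bound on the rounds that a target misses, and one concentration event. The same argument proves the guarantee for PBMOFA after a correction to its second phase. We have not optimized \eqref{eq:new}, and the best dependence of that phase on $L$ and $\lambda$ remains to be determined.

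\appendix

\section{Algorithms for OLTR}\label{app:alg}

\subsection{Definitions}

In the Cascade model, a \textit{trial} of an item is an examination, and it has weight $1$. In the PBM, a trial is a recommendation, and it has weight $p_i$ in position $i$. At the start of each round the learner holds three statistics for each item $a$:
\begin{enumerate}
\item[--] $S_a$, its number of clicks, initially $0$;
\item[--] $N_a$, its \textit{count}, which starts at $1$ and increases by one with each trial;
\item[--] $M_a$, its \textit{exposure}, which starts at a value in $[p_K,p_1]$ and increases by the weight of each trial.
\end{enumerate}
Thus $p_KN_a\le M_a\le p_1N_a$, and $M_a=N_a$ in the Cascade model. The initial count is that of \cite{ckm}. The initial exposure makes explicit a convention of \cite[Appendix~C.4]{ckm}, where these two bounds on $M_a$ are used from the first round on. An item is \textit{unclicked} while $S_a=0$.

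\subsection{UCB-based OLTR Algorithms}

In this notation CascadeUCB1 and PBM-UCB have the same index,
\begin{equation}\label{eq:index}
U_a=\frac{S_a+\sqrt{\alpha N_a\log t}}{M_a}.
\end{equation}
In round $t$ they rank the items by decreasing $U_a$, with ties broken arbitrarily, and recommend the first $K$ in that order. In both models, if an item has a trial in some round, then so does every item ranked above it.

\section{Key Proofs}

Both theorems rest on the following two lemmas, which hold in either click model and are proved in Appendix~\ref{app:add}. We assume $C<T$, since otherwise there is nothing to prove.

\begin{lemma}\label{lem:balance}
As long as $b$ is unclicked, $N_b\le\lambda^2N_a+1$ for every item $a$.
\end{lemma}

Given the past, a trial of weight $q$ of a target $a$ yields a click with probability $0$ while the adversary withholds clicks from $a$, with probability $q$ while it promotes $a$, and with probability $qw_a$ in Phase~3. Let $\mu_a$ be the sum of these probabilities over the trials of $a$ so far.

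\begin{lemma}\label{lem:lock}
Let $d=(\alpha-\sqrt\alpha)\,\theta^{-1}\log T$. Suppose that at the end of Phase~2, on every sample path,
\begin{equation}\label{eq:goal}
\mu_a\ge\theta M_a-d\qquad\text{for every target }a.
\end{equation}
Then, with probability exceeding $1-K/T$, all targets are recommended in each of the last $T-C$ rounds. Consequently $R(T)\ge(1-K/T)(T-C)\Delta$.
\end{lemma}

Since $C=O(\log T)$ for both attacks, it remains only to check \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:cas}}\label{app:cas}

\begin{proof}
Let $n=KT_1/L$, which is an integer. After Phase~1 the counts have average $n+1$, and by Lemma~\ref{lem:balance} they differ by at most one. Hence they all equal $n+1$. Fix a target $a$. At the end of Phase~2 we have $M_a\le n+1+T_2$, so \eqref{eq:caspar} gives
\begin{equation}\label{eq:block}
T_2/K\ \ge\ \theta(n+T_2)+L-K+1\ \ge\ \theta M_a+L-K .
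\end{equation}

We claim that $a$ is left out of at most $2(L-K)$ lists during its own sub-phase. Let $m>n$ be its count when that sub-phase begins. It is still unclicked then, so by Lemma~\ref{lem:balance} all counts are at least $m-1$. Every trial of $a$ in the sub-phase is a click. In a round $t$ that follows $j$ such trials, put $u=\sqrt{\alpha\log t/m}\le\theta<1$. Then
\[
U_a\ \ge\ \frac{j+mu}{j+m}\ \ge\ u .
\]
If $a$ is left out in this round, some non-target $b$ is recommended, and we charge the round to $b$. From $\sqrt{\alpha\log t/N_b}=U_b\ge U_a\ge u$ we get $N_b\in\{m-1,m\}$. The round has no click, so $b$ is examined and $N_b$ increases. Each non-target is therefore charged at most twice, which proves the claim.

By the claim and \eqref{eq:block}, at the end of Phase~2,
\[
\mu_a\ \ge\ T_2/K-2(L-K)\ \ge\ \theta M_a-(L-K).
\]
This gives \eqref{eq:goal} once $d\ge L-K$, that is, for $T\ge T_0=\exp\bigl(\theta(L-K)/(\alpha-\sqrt\alpha)\bigr)$, and Lemma~\ref{lem:lock} applies. The finitely many horizons below $T_0$ are absorbed by the constant in $T-O(\log T)$.
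\end{proof}

\begin{remark}
In the experiments of \cite{ckm}, $T_0<8$. If ties are broken by a fixed order, the explicit conclusion of Lemma~\ref{lem:lock} holds for every $T$, because no $b$ is charged twice and so $\mu_a\ge\theta M_a$. Indeed, a charge at $N_b=m$ has $U_b=u\le U_a$, so $b$ wins ties against $a$. A charge at $N_b=m-1$ means that $N_a>N_b$ when the sub-phase began. In some earlier round the two unclicked items then had equal counts and only $a$ had a trial, so $a$ wins ties against $b$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:pbm}}\label{app:pbm}

\begin{proof}
Fix a target $a$ and consider the end of Phase~2. Every list contains $a$ or a non-target, and all non-targets are unclicked. By Lemma~\ref{lem:balance},
\[
T_2\ \le\ N_a+\sum_{b\notin\tl}(N_b-1)\ \le\ L\lambda^2N_a .
\]
With \eqref{eq:new}, this yields $M_a\ge p_KN_a\ge p_1(T_1+1)/(1-\theta)$. A trial in Phase~2 adds the same amount to $M_a$ and to $\mu_a$. Hence $M_a-\mu_a\le p_1(T_1+1)\le(1-\theta)M_a$. This gives \eqref{eq:goal}, and Lemma~\ref{lem:lock} applies.
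\end{proof}

\section{Additional Proofs}\label{app:add}

\subsection{Proof of Lemma~\ref{lem:balance}}

\begin{proof}
The inequality holds before and after round~1, when all counts are $1$ or $2$. It suffices to consider a round $t\ge2$ in which $b$ has a trial. If $a$ also has one, the inequality persists because $\lambda\ge1$. Otherwise $b$ is ranked above $a$, so
\[
\frac1{p_1}\sqrt{\frac{\alpha\log t}{N_a}}\ \le\ U_a\ \le\ U_b\ \le\ \frac1{p_K}\sqrt{\frac{\alpha\log t}{N_b}} .
\]
Thus $N_b\le\lambda^2N_a$ before the round, and $N_b\le\lambda^2N_a+1$ after it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lock}}

We use the Hoeffding--Azuma inequality \cite[Lemma~A.7]{cbl} in the following form. If $(Z_k)$ is a martingale with $Z_0=0$, and each increment lies in an interval of length one determined by the past, then $\Pr\{Z_k\ge x\}\le e^{-2x^2/k}$ for all $k\ge1$ and $x>0$.

\begin{proof}
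Reveal the outcomes of the trials one at a time, from top to bottom within each round. For a target $a$, let $Z_k$ be the value of $\mu_a-S_a$ after its $k$th trial, or the final value if it has fewer trials. Given everything revealed before that trial, $Z_{k-1}-Z_k$ is zero or a centered Bernoulli variable. Hence $\Pr\{Z_k\ge\sqrt{k\log T}\}\le T^{-2}$. By a union bound over the $K$ targets and $1\le k<T$, with probability exceeding $1-K/T$,
\begin{equation}\label{eq:good}
S_a>\mu_a-\sqrt{N_a\log T}\qquad\text{for every target $a$ at the start of every round.}
\end{equation}

At the end of Phase~1 all items are unclicked, and summing Lemma~\ref{lem:balance} over $b$ gives $KT_1+L\le L(\lambda^2N_a+1)$. By \eqref{eq:caspar} or \eqref{eq:pbmpar}, from then on
\begin{equation}\label{eq:count}
N_a\ge\frac{\alpha\log T}{\theta^2p_K^2}\qquad\text{for every item }a.
\end{equation}

Assume \eqref{eq:good} and consider a round $t$ of Phase~3. Let $V_a$ be the index \eqref{eq:index} with $\log T$ in place of $\log t$. An unclicked item $b$ has $V_b\le\theta$ by \eqref{eq:count}. For a target $a$, inequality \eqref{eq:goal} still holds, since an honest trial of weight $q$ adds $q(w_a-\theta)>0$ to $\mu_a-\theta M_a$. By \eqref{eq:good} and \eqref{eq:count},
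\[
M_aV_a\ >\ \mu_a+(\sqrt\alpha-1)\sqrt{N_a\log T}\ \ge\ \mu_a+d\ \ge\ \theta M_a .
\]
Passing from $V$ to $U$ multiplies the square-root term by $s=\sqrt{\log t/\log T}\in(0,1]$ and leaves the click term unchanged. Therefore
\[
U_a\ \ge\ sV_a\ >\ s\theta\ \ge\ sV_b\ =\ U_b .
\]
So all $K$ targets outrank every unclicked non-target. All non-targets are unclicked when Phase~3 begins, and by induction on $t$ none is recommended or clicked in that phase. On this event each of the last $T-C$ rounds has regret at least $\Delta$. No round ever has negative regret, so the bound on $R(T)$ follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

The argument is valid for any initial exposures in $[0,1]$, with an index of $+\infty$ at zero exposure. It therefore does not depend on the convention in Appendix~\ref{app:alg}.

\begin{proof}
We first check that \eqref{eq:old} gives $T_2\le T_1$. Here $\lambda=100$, $A\ge10^{20}$ and $\eta\ge1/200$. Also $2T_1\le4\cdot10^4A\log T$, so $0<\rho\le4\cdot10^{-4}A$. Since $\sqrt{4\rho\eta+1}\le2\rho\eta+1$,
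\[
\gamma\ \le\ 2\rho/\eta+1/\eta^2\ \le\ 0.16A+4\cdot10^4\ \le\ A .
\]
Comparing \eqref{eq:old} with \eqref{eq:pbmpar} gives $T_2\le T_1$.

\smallskip
\noindent\textbf{Phase 1.} This phase is deterministic and does not depend on the targets or on $w$. Some item $h$ is ranked first in at least $T_1/3$ of its rounds. At the start of the last such round, every item $a$ satisfies
\[
M_a\ \ge\ \frac{M_a^2}{N_a}\ \ge\ \frac{M_h^2}{N_h}\ \ge\ \frac{(T_1/3-1)^2}{T_1}\ \ge\ \frac{T_1}{10}.
\]
So the values $m_a,n_a$ of $M_a,N_a$ at the end of Phase~1 satisfy $T_1/10\le m_a\le n_a\le2T_1$. For $T_1<t\le T$, put
\[
u_a=\frac{\sqrt{\alpha n_a\log t}}{m_a}\ \le\ \sqrt{\frac{200\,\alpha\log T}{T_1}}\ \le\ \theta .
\]
Let $(x,y,z)$ be the ranking in round $T_1+1$, so that $u_x\ge u_y\ge u_z$ for all these $t$. One of the six rankings occurs for infinitely many $T$, and we keep only those horizons. Take $x$ and $z$ as the targets, with $w_x=w_y=1$ and any $w_z\in(\theta,1)$.

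\smallskip
\noindent\textbf{Phase 2.} Suppose the list has been $(x,y)$ for the first $k$ rounds of this phase, where $1\le k\le T_2$, and put $r=k/T_1\le1$. Then $x$ has $k$ clicks. With these statistics, for any $t\in(T_1,T]$,
\[
U_x\ \ge\ \frac{k+m_xu_x}{k+m_x}\ \ge\ u_x+\frac r4,
\qquad
U_y=u_y\,\frac{\sqrt{1+k/n_y}}{1+k/(100m_y)},
\qquad
U_z=u_z .
\]
We have $r/2\le k/n_y\le10r$ and $k/(100m_y)\le r/10$. Since $(1+r/10)^2<1+r/2$, it follows that $u_y<U_y\le u_y+5\theta r$. Thus $U_x>U_y>U_z$, and by induction the list is $(x,y)$ throughout Phase~2.

\smallskip
\noindent\textbf{Phase 3.} Take independent uniform variables $\xi_{a,j}$ on $[0,1]$ for $a\in\{x,y\}$ and $j\ge1$. Let the $j$th honest trial of $a$ be a click when $\xi_{a,j}\le p_i$, where $i$ is its position. Let $E$ be the event that, for both items and every $j$, at least $j/200$ of $\xi_{a,1},\dots,\xi_{a,j}$ are at most $1/100$. A random walk with i.i.d.\ steps of positive mean stays nonnegative forever with positive probability. Hence $\kappa=\Pr(E)$ is positive, and it does not depend on $T$.

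By the case $k=T_2$ above, the statistics at the end of Phase~2 satisfy
\[
S_a+\sqrt{\alpha N_a\log t}\ >\ u_zM_a
\qquad\text{for }a\in\{x,y\}\text{ and all }t\in(T_1,T].
\]
On $E$, the first $j$ honest trials of $a$ add at least $j/200$ to the left side and at most $\theta j$ to the right side. By induction on $t$, both $x$ and $y$ outrank $z$ in every round of Phase~3. So on $E$ the target $z$ is never recommended after Phase~1.
\end{proof}

\end{document}
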